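# Improper stochastic approximation: fast rates in one pass with linear memory

Claude

*Autonomous unpublished manuscript*

## Abstract

We study learning from $n$ i.i.d. observations in dimension $d$ with the resources of stochastic gradient descent: one pass, $O(d)$ operations per observation and $O(d)$ memory. For least squares, Bach and Moulines (2013) showed that these resources suffice for the parametric rate, with no condition number. For logistic regression, the known $O(1/n)$ guarantees at this cost have constants that may be exponential in the norm $B$ of the comparator. No method returning a linear predictor can avoid this (Hazan et al., 2014).

We give an improper algorithm with these resources and expected excess risk $O((d+B^2R^2)/n)$, for every distribution with inputs bounded by $R$. It merges two independent stochastic gradient runs through the two-label regularization of Jézéquel et al. (2020). The analysis extends to log-linear models, and to smooth exp-concave losses, for which it answers a question of Koren (2013).

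## 1 Introduction

In stochastic approximation, a learner reads independent observations $(x_1,y_1),\dots,(x_n,y_n)$ from an unknown distribution. It updates a small state after each observation and then discards it. At the end it returns a prediction function $\hat f$, which is evaluated by its excess risk
$$
\mathbb E\,L(\hat f)-L(\theta),\qquad L(f)=\mathbb E\,\ell(f(x),y). \tag{1}
$$
Here $L(\theta)$ is the risk of the linear function $x\mapsto\theta^\top x$. Our main example is logistic regression, where $y\in\{-1,1\}$ and $\ell(a,y)=\log(1+e^{-ya})$. We assume only that $\|x\|\le R$. The model may be misspecified and the covariance of $x$ may be singular. To compare results, we take $\|\theta\|\le B$ and write $b=BR\ge1$.

Averaged stochastic gradient descent (SGD) costs $O(d)$ per observation and bounds (1) by $O(b/\sqrt n)$. For the square loss, Bach and Moulines (2013) proved that the same cost buys the rate $O((\sigma^2d+b^2)/n)$, where $\sigma^2$ is the noise level. Their extension to the logistic loss gives $O(\kappa^{3/2}\rho^3b^4d/n)$. In this bound $\kappa$ is a kurtosis, and $\rho$ compares the covariance of the inputs with the Hessian at the optimum and can be of order $e^b$. Other fast rates at linear cost depend on the smallest eigenvalue of that Hessian or on a condition number (Bach, 2014; Frostig et al., 2015).

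Some such dependence is unavoidable for *proper* methods, which return a linear function. Hazan et al. (2014) showed that, already in dimension two, their worst-case excess risk is at least of order $n^{-1/2}$ for sample sizes up to exponential in $b$.

Improper methods escape this obstruction, but the existing ones need much larger resources. The Bayesian mixture of Foster et al. (2018) attains $O(d\log(bn)/n)$. It is computed by sampling from a posterior that involves all the data; see Di Gennaro et al. (2026) for a faster sampling scheme. The estimator of Mourtada and Gaïffas (2022) attains $O((d+b^2)/n)$, but it stores the sample and solves two logistic regressions for each prediction. The AIOLI algorithm of Jézéquel et al. (2020) attains $O(bd\log(bn)/n)$ in one pass, and maintains a $d\times d$ matrix.

Is there a fast rate without exponential constants at the cost of SGD? To our knowledge this has remained open. It is a stronger form, for logistic regression, of a question of Koren (2013), who asked whether the rate $\tilde O(d/n)$ of stochastic exp-concave optimization can be reached with iterations of linear cost. Recent one-pass methods for that problem still spend $O(d^2)$ per observation (Wang et al., 2025).

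**Contributions.** We answer positively with an algorithm called PISTOU (Paired Improper STOchastic Updates). Theorem 1 bounds its excess risk by $O((d+b^2)/n)$, which is the form of the least-squares guarantee. The algorithm does not need to know $B$. With a suitable regularization parameter, it is minimax optimal up to a numerical constant whenever $b^2\le\min(d,n)$, even among estimators with unlimited resources. Table 1 gives the comparison.

Our merging rule adapts the regularization of AIOLI. Before predicting at $x$, AIOLI adds the losses of both possible labels to its objective. The squared gradient in the analysis is then replaced by the product of the two possible gradients, which is paid for by the local curvature. The matrix enters this correction only through one scalar, the leverage of $x$. Our first step is to replace that scalar by a function of the disagreement between two independent runs at $x$.

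Our second step shows that the error of one run is at most a small multiple of its disagreement with the other, plus $O((d+b^2)/n)$. A run may therefore be inaccurate, as the lower bound requires, but the improper correction then recovers what was lost.

| Algorithm | SGD | Bach–Moulines | Foster et al. | Mourtada–Gaïffas | AIOLI | PISTOU |
|---|---|---|---|---|---|---|
| Excess risk | $\frac b{\sqrt n}$ | $\frac{\kappa^{3/2}\rho^3b^4d}n$ | $\frac{d\log(bn)}n$ | $\frac{d+b^2}n$ | $\frac{bd\log(bn)}n$ | $\frac{d+b^2}n$ |
| Memory | $d$ | $d$ | $nd$ | $nd$ | $d^2$ | $d$ |
| One pass | yes | yes | no | no | yes | yes |

*Table 1: Guarantees for logistic regression, in $O(\cdot)$. Memory is counted in real numbers.*

**Setting and notation.** For $z=(x,y)$ we write $\ell_z(\theta)=\ell(\theta^\top x,y)$. With $\Sigma=\mathbb E[xx^\top]$, the effective dimension is
$$
d_{\rm eff}(\lambda)=\operatorname{Tr}\big(\Sigma(\Sigma+\lambda I)^{-1}\big)\le\min(d,R^2/\lambda).
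$$
We measure disagreements with
$$
\omega(t)=|t|-\log(1+|t|).
$$
This function is even, convex and $1$-Lipschitz, and $\omega(0)=0$.

## 2 Main contributions

We define the algorithm in Section 2.1, bound its excess risk in Section 2.2, and count its operations in Section 2.3.

### 2.1 PISTOU: a one-pass algorithm with linear memory

The inputs are $n\ge16$, $R$, and a regularization parameter $\lambda\ge2^{21}R^2/n$. Set
$$
K=\lfloor\log_2n\rfloor-3,\qquad \gamma=\frac1{2^9R^2},\qquad m_k=2^k,\qquad\lambda_k=2^{K-k}\lambda .
$$
The numerical constants are large. They were chosen to keep the proofs easy to check.

A *run* starts from $\theta_0=0$ and has stages $k=1,\dots,K$. Stage $k$ consists of three steps.

1. Read $m_k$ new observations, and let $\hat g$ be the average of their gradients $\nabla\ell_z(\theta_{k-1})$.
2. Set $w_0=\theta_{k-1}$. For $t=1,\dots,m_k$, read a new observation $z$ and compute
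$$
v_t=\nabla\ell_z(w_{t-1})-\nabla\ell_z(\theta_{k-1})+\hat g,\qquad w_t=\frac{w_{t-1}-\gamma v_t}{1+\gamma\lambda_k}. \tag{2}
$$
3. Let $\theta_k$ be the average of $w_1,\dots,w_{m_k}$.

This is the streaming form (Frostig et al., 2015) of the variance-reduced method of Johnson and Zhang (2013), with a decreasing ridge penalty. A run reads fewer than $2^{K+2}\le n/2$ observations.

PISTOU draws $\tau\in\{1,\dots,K\}$ with $\mathbb P(\tau=k)$ proportional to $4^k$, independently of the data. It performs two runs on disjoint parts of the stream and keeps their outputs $\theta_\tau$ and $\theta'_\tau$ at stage $\tau$. Given a new input $x$, it computes the scores $a=\theta_\tau^\top x$ and $a'=\theta_\tau'^\top x$, and predicts
$$
\hat f(x)=\operatorname*{argmin}_{f\in\mathbb R}\Big\{\frac12\Big(f-\frac{a+a'}2\Big)^2+h\big[\ell(f,1)+\ell(f,-1)\big]\Big\},
\qquad h=\frac13\,\omega\Big(\frac{a'-a}2\Big). \tag{3}
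$$
The average score is thus moved toward zero where the runs disagree. The function $\hat f$ is not linear in general, so the algorithm is improper. The prediction of AIOLI solves the same scalar problem around a single linear score, with $h=\frac12x^\top A^{-1}x$ for the matrix $A$ that it stores.

### 2.2 Upper bound on the excess risk

**Theorem 1.** *Let $n\ge16$ and $\lambda\ge2^{21}R^2/n$. For every distribution on $\{\|x\|\le R\}\times\{-1,1\}$ and every $\theta\in\mathbb R^d$, PISTOU satisfies*
$$
\mathbb E\,L(\hat f)-L(\theta)\le\varepsilon_n(\theta):=2\lambda\|\theta\|^2+\frac{2^{20}d_{\rm eff}(\lambda)}n+\frac1{n^2}. \tag{4}
$$
*In particular, the choice $\lambda=2^{21}R^2/n$ gives*
$$
\mathbb E\,L(\hat f)-L(\theta)\le2^{22}\,\frac{d+R^2\|\theta\|^2}n .
$$

The expectation is over the data and $\tau$. The risk is not required to have a minimizer. We derive the result from Theorem 10 in Appendix B, which applies to general smooth convex losses.

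**Sketch of proof.** Define the expected disagreement of the runs on a fresh observation $z$ by
$$
W=\mathbb E\,\omega\Big(\frac{\ell_z(\theta'_\tau)-\ell_z(\theta_\tau)}2\Big).
$$

*Step 1.* For either label, the prediction (3) improves on the average loss of the two runs by a third of their disagreement (Lemma 4). The runs have the same law, so
$$
\mathbb E\,L(\hat f)\le\mathbb E\,L(\theta_\tau)-W/3 . \tag{5}
$$

*Step 2.* Each stage contracts the error of the previous one, up to the correlation between its output and the sampling noise in $\hat g$. This correlation is controlled by the disagreement (Lemma 5). Summing over the stages gives
$$
\mathbb E\,L(\theta_\tau)-L(\theta)\le W/3+\varepsilon_n(\theta). \tag{6}
$$
Adding (5) and (6) cancels $W$, so no upper bound on $W$ is needed. ∎

### 2.3 Efficient implementation

**Theorem 2.** *PISTOU makes one pass, spends $O(d)$ operations per observation and stores $O(d)$ real numbers. A prediction can be computed to accuracy $1/n$ in $O(d+\log n)$ operations, which adds at most $1/n$ to the risk.*

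**Proof.** It suffices to store $\theta_{k-1}$, $\hat g$, $w_t$, the running sum of the $w_t$, and the output of the first run. Each observation is used for at most two gradients.

The solution of (3) is the root of the increasing function
$$
f\mapsto f+h\tanh(f/2)-(a+a')/2,
$$
and lies within $h$ of $(a+a')/2$. Since $\|v_t\|\le3R$, all iterates have norm at most $3\gamma Rn$, so $h\le n$. Bisection therefore needs $O(\log n)$ steps. The last claim holds because $\ell(\cdot,y)$ is $1$-Lipschitz. ∎

## 3 Key ideas of the analysis

### 3.1 Improper regularization from two scores

Jézéquel et al. (2020) bound the logistic loss from below by a quadratic whose curvature is that of the loss at the prediction, divided by $1+b$. We use the following version, in which the division depends on the distance to the prediction. It is implicit in their proof and in Bach (2010). Note that $\ell''$ does not depend on the label.

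**Lemma 3.** *For all $a,f\in\mathbb R$ and $y\in\{-1,1\}$,*
$$
\ell(a,y)\ge\ell(f,y)+\ell'(f,y)(a-f)+\ell''(f)\,\omega(a-f).
$$

Let $g=\ell'(f,y)$ and $g^-=\ell'(f,-y)$ be the derivatives for the true and the opposite label. Direct computation gives
$$
g\,g^-=-\ell''(f),\qquad g^2+\ell''(f)=|g|\le1 . \tag{7}
$$
The first identity is the one that drives AIOLI. The regularization in (3) shifts the score by $-h(g+g^-)$. To first order, this gains $hg^2$ and costs $h\ell''(f)$. By Lemma 3, averaging two different scores gains enough curvature to pay this cost. The gain that remains is largest on confident mistakes, where the loss itself has almost no curvature.

**Lemma 4.** *For all $a,a'\in\mathbb R$ and $y\in\{-1,1\}$, the solution $f$ of (3) satisfies*
$$
\ell(f,y)\le\frac{\ell(a,y)+\ell(a',y)}2-\frac13\,\omega\Big(\frac{\ell(a',y)-\ell(a,y)}2\Big).
$$

Both lemmas are proved in Appendix C.

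### 3.2 Paying for the noise with the disagreement

Let $u$ minimize the penalized risk of stage $k$, and let $\zeta$ be the error of the batch gradient at $u$. The main error term of the stage is $\mathbb E\,\zeta^\top(u-\theta_k)$. The usual analysis bounds it by the size of the gradient noise in the inverse Hessian metric. This is where exponential constants appear.

The second run is independent of $\zeta$, and $\zeta$ is centered. Hence
$$
\mathbb E\,\zeta^\top(u-\theta_k)=\mathbb E\,\zeta^\top(\theta'_k-\theta_k). \tag{8}
$$
It is thus enough to compare $\zeta^\top\Delta$ with the disagreement in the direction $\Delta$, uniformly in $\Delta$.

**Lemma 5.** *Let $g,g_1,\dots,g_m$ be i.i.d. vectors with $\|g\|\le R$ and $\mathbb E[gg^\top]\preceq\Sigma$. Let $\zeta=\frac1m\sum_ig_i-\mathbb Eg$. If $0<c\le1$ and $m\mu\ge64R^2/c^2$, then*
$$
\mathbb E\sup_{\Delta\in\mathbb R^d}\Big\{\zeta^\top\Delta-c\big[\mathbb E_g\,\omega(g^\top\Delta)+\mu\|\Delta\|^2\big]\Big\}\le\frac{32\,d_{\rm eff}(\mu)}{cm}.
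$$

The left-hand side is an offset complexity in the sense of Liang et al. (2015), with an offset $\omega$ that grows only linearly. Bounding $\omega$ from below by a quadratic on a range of size $b$ would lead to the rate $bd/n$. The proof in Appendix C avoids this factor by clipping a dual vector and controlling the clipped part with the Gaussian Poincaré inequality.

The gain from merging two predictors is also the basis of the star estimator (Audibert, 2007), which Vijaykumar (2021) applied to logistic regression. There the second predictor is found by empirical minimization over the stored sample. Here it is an independent copy of the first, in the spirit of bagging (Breiman, 1996).

## 4 Extensions

Inequality (6) does not use the form of the logistic loss. Any merging rule that satisfies (5) therefore yields a fast rate. In Corollaries 6 to 8 we take $\lambda=2^{21}R^2/n$.

### 4.1 Log-linear models

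Let $p_\theta(y|x)\propto\exp(\theta^\top\phi(x,y))$ be a conditional density with respect to a probability measure on an arbitrary label set. Assume that $\phi$ takes values in $\mathbb R^d$ and that $\|\phi(x,y)-\phi(x,y')\|\le R$ for all $x,y,y'$. This covers multiclass logistic regression and conditional random fields. We use the loss $\ell_z(\theta)=-\log p_\theta(y|x)$ and write $L(p)=-\mathbb E\log p(y|x)$.

In this generality we merge the runs by averaging their densities. This uses the mixability of the logarithmic loss, as in Foster et al. (2018). For binary labels it is an alternative to (3).

**Corollary 6.** *The density $\hat p=(p_{\theta_\tau}+p_{\theta'_\tau})/2$ satisfies, for every distribution and every $\theta$,*
$$
\mathbb E\,L(\hat p)-L(\theta)\le2^{22}\,\frac{d+R^2\|\theta\|^2}n .
$$
*If the labels are drawn from $p_\theta$, then $\mathbb E\,L(\theta_\tau)-L(\theta)$ is at most $3/2$ times this bound.*

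**Proof.** The gradient of $\ell_z$ has norm at most $R$. Its Hessian is the covariance of $\phi$ under $p_\theta(\cdot|x)$, which is at most $R^2I$. Theorem 10 applies with $\Sigma=R^2I$ and gives (6). For real numbers $l,l'$,
$$
-\log\frac{e^{-l}+e^{-l'}}2=\frac{l+l'}2-\log\cosh\frac{l'-l}2\le\frac{l+l'}2-\omega\Big(\frac{l'-l}2\Big), \tag{9}
$$
because $\tanh t\ge t/(1+t)$ for $t\ge0$. Thus $\mathbb E L(\hat p)\le\mathbb E L(\theta_\tau)-W$, and the first claim follows.

If the labels are drawn from $p_\theta$, then $L(\hat p)\ge L(\theta)$. Hence $W\le\mathbb E L(\theta_\tau)-L(\theta)$, and substituting in (6) gives the second claim. ∎

In a well-specified model, a single run is therefore already a proper estimator with the fast rate.

### 4.2 Smooth exp-concave optimization

Let $\Theta$ be a closed convex set containing $0$. In this subsection, each $w_t$ in (2) is projected onto $\Theta$ in the Euclidean norm.

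**Corollary 7.** *Suppose that the losses $\ell_z$ are integrable, convex and $\beta$-smooth on $\mathbb R^d$. Suppose also that, on $\Theta$, their gradients are bounded by $G$ and $e^{-\alpha\ell_z}$ is concave. Perform the two runs on the losses $\alpha\ell_z$, with $R^2=\alpha\beta+\alpha^2G^2$. Then for every $\theta\in\Theta$,*
$$
\mathbb E\,L\Big(\frac{\theta_\tau+\theta'_\tau}2\Big)-L(\theta)\le\frac{2^{22}}n\Big(\frac d\alpha+(\beta+\alpha G^2)\|\theta\|^2\Big).
$$

**Proof.** By exp-concavity and (9), the midpoint satisfies (5) for the losses $\alpha\ell_z$. Apply Theorem 10 and divide by $\alpha$. ∎

On a Euclidean ball, a step costs two gradients and $O(d)$ operations. This answers the question of Koren (2013) for smooth losses. A comparable rate was known for regularized empirical risk minimization (Koren and Levy, 2015), which finite-sum methods solve quickly once the sample is stored. Corollary 7 needs neither that storage nor a second pass.

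### 4.3 Non-parametric and online settings

Bound (4) depends on the dimension only through $d_{\rm eff}$. Suppose that $d_{\rm eff}(\lambda)=O(\lambda^{-1/q})$ for some $q\ge1$. For fixed $B$ and $R$, taking $\lambda$ of order $n^{-q/(q+1)}$ gives the excess risk $O(n^{-q/(q+1)})$, however many features are used.

The algorithm can also predict while it learns.

**Corollary 8.** *On $T\ge2$ i.i.d. rounds of logistic regression, one can achieve expected regret $O((d+R^2\|\theta\|^2)\log T)$ against every $\theta$, with $O(d)$ memory and $O(d+\log T)$ operations per round.*

**Proof.** Predict $0$ for the first $32$ rounds. For $j\ge4$, train PISTOU on rounds $2^j+1,\dots,2^{j+1}$ and use its output during the next $2^{j+1}$ rounds. By Theorems 1 and 2, each such block contributes $O(d+R^2\|\theta\|^2)$. ∎

## 5 Optimality

The following lower bound is a standard application of Assouad's method. We include it to identify the range in which Theorem 1 is sharp.

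**Proposition 9.** *Let $1\le b=BR\le\sqrt n$. For every estimator $\hat f$, there is a well-specified logistic model with $\|x\|\le R$ and $\|\theta\|\le B$ such that*
$$
\mathbb E\,L(\hat f)-L(\theta)\ge\frac1{80}\min\Big(\frac dn,\frac b{\sqrt n}\Big).
$$

**Proof.** Let $p=\min(d,\lfloor b\sqrt n\rfloor)$ and $\delta=\sqrt{p/n}\le1$. Let $x$ be uniform on $p$ orthogonal vectors $x^1,\dots,x^p$ of norm $R$. Draw independent uniform signs $s_j$, and take $\theta$ in the span of these vectors with $\theta^\top x^j=\delta s_j$. Then $R\|\theta\|=p/\sqrt n\le b$.

The laws of the sample before and after flipping $s_j$ have Kullback–Leibler divergence $(n/p)\,\delta\tanh(\delta/2)\le1/2$. By Pinsker's inequality, their total variation distance is at most $1/2$. Hence $\mathbb P(s_j\hat f(x^j)\le0)\ge1/4$.

On this event, Pinsker's inequality bounds the conditional excess risk at $x^j$ from below by $\frac12\tanh^2(\delta/2)\ge\delta^2/10$. The average excess risk is therefore at least $p/(40n)$, and $p\ge\frac12\min(d,b\sqrt n)$. ∎

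If $b^2\le d$, Theorem 1 gives $O(d/n)$. If $b^2\le n$, the choice $\lambda=2^{21}R/(B\sqrt n)$ gives $O(b/\sqrt n)$. The better of these two choices is minimax optimal for all $1\le b^2\le\min(d,n)$. This range contains the usual scaling $R=\sqrt d$ and $B=1$, with $n\ge d$.

## 6 Conclusion and future work

The rate $O((d+B^2R^2)/n)$ for logistic regression is attainable with the time and memory of SGD, for every distribution with bounded inputs. The improper predictor is described by two vectors.

Several questions remain. When $b^2$ is much larger than $d\log(bn)$, our bound is weaker than that of the Bayesian mixture, and we do not know whether linear memory forces this loss. Our guarantees hold in expectation and rely on independent observations. Smoothness is needed for the variance reduction in (2), so we do not settle Koren's question for non-smooth losses. Finally, we have not run experiments, and practical use would require tuning the step size and the regularization.

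## References

- J.-Y. Audibert (2007). Progressive mixture rules are deviation suboptimal. *NeurIPS*.
- F. Bach (2010). Self-concordant analysis for logistic regression. *Electronic Journal of Statistics*.
- F. Bach (2014). Adaptivity of averaged stochastic gradient descent to local strong convexity for logistic regression. *JMLR*.
- F. Bach and E. Moulines (2013). Non-strongly-convex smooth stochastic approximation with convergence rate $O(1/n)$. *NeurIPS*.
- S. Boucheron, G. Lugosi and P. Massart (2013). *Concentration Inequalities*. Oxford University Press.
- L. Breiman (1996). Bagging predictors. *Machine Learning*.
- F. Di Gennaro, S. Chakraborty and N. Zhivotovskiy (2026). Efficient logistic regression with mixture of sigmoids. arXiv:2604.02920.
- D. Foster, S. Kale, H. Luo, M. Mohri and K. Sridharan (2018). Logistic regression: the importance of being improper. *COLT*.
- R. Frostig, R. Ge, S. Kakade and A. Sidford (2015). Competing with the empirical risk minimizer in a single pass. *COLT*.
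- E. Hazan, T. Koren and K. Levy (2014). Logistic regression: tight bounds for stochastic and online optimization. *COLT*.
- R. Jézéquel, P. Gaillard and A. Rudi (2020). Efficient improper learning for online logistic regression. *COLT*.
- R. Johnson and T. Zhang (2013). Accelerating stochastic gradient descent using predictive variance reduction. *NeurIPS*.
- T. Koren (2013). Open problem: fast stochastic exp-concave optimization. *COLT*.
- T. Koren and K. Levy (2015). Fast rates for exp-concave empirical risk minimization. *NeurIPS*.
- T. Liang, A. Rakhlin and K. Sridharan (2015). Learning with square loss: localization through offset Rademacher complexity. *COLT*.
- R. Meir and T. Zhang (2003). Generalization error bounds for Bayesian mixture algorithms. *JMLR*.
- J. Mourtada and S. Gaïffas (2022). An improper estimator with optimal excess risk in misspecified density estimation and logistic regression. *JMLR*.
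- Y. Nesterov (2004). *Introductory Lectures on Convex Optimization*. Kluwer.
- S. Vijaykumar (2021). Localization, convexity, and star aggregation. *NeurIPS*.
- Y.-H. Wang, P. Zhao and Z.-H. Zhou (2025). A simple, optimal and efficient algorithm for online exp-concave optimization. arXiv preprint.
- L. Xiao and T. Zhang (2014). A proximal stochastic gradient method with progressive variance reduction. *SIAM Journal on Optimization*.

## A Notation

We work in the following general setting. The set $\Theta\subseteq\mathbb R^d$ is closed and convex and contains $0$. Each $w_t$ in (2) is projected onto $\Theta$.

**Assumption (H).** Each $\ell_z:\mathbb R^d\to\mathbb R$ is convex with an $R^2$-Lipschitz gradient, and $\mathbb E|\ell_z(0)|<\infty$. For all $w\in\Theta$,
$$
\|\nabla\ell_z(w)\|\le R,\qquad\mathbb E_z\big[\nabla\ell_z(w)\nabla\ell_z(w)^\top\big]\preceq\Sigma .
$$

The effective dimension is defined from this matrix $\Sigma$, and one may always take $\Sigma=R^2I$. Logistic regression satisfies (H) with $\Theta=\mathbb R^d$ and $\Sigma=\mathbb E[xx^\top]$. All iterates have norm at most $3\gamma Rn$, so the expectations below are finite.

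We use the following quantities, the first three of which are also defined for $k=0$.

- The penalized risk is $F_k=L+\frac{\lambda_k}2\|\cdot\|^2$. Its minimizer over $\Theta$ is the deterministic vector $u_k$.
- The penalized excess risk is $\mathcal E_k(w)=F_k(w)-F_k(u_k)$.
- The expected error after stage $k$ is $e_k=\mathbb E\,\mathcal E_k(\theta_k)$.
- The expected error before stage $k$ is $A_k=\mathbb E\,\mathcal E_k(\theta_{k-1})$.
- The disagreement is $W_k=\mathbb E\,\omega\big(\frac12(\ell_z(\theta'_k)-\ell_z(\theta_k))\big)$, with $z$ a fresh observation.
- The linearization error is $D_{k,z}(w)=\ell_z(w)-\ell_z(u_k)-\nabla\ell_z(u_k)^\top(w-u_k)\ge0$.

Since $2^K\ge n/16$, we have
$$
\lambda_km_k=2^K\lambda\ge2^{17}R^2. \tag{10}
$$
For $w\in\Theta$, the optimality condition $\nabla F_k(u_k)^\top(w-u_k)\ge0$ gives
$$
\mathbb E_zD_{k,z}(w)+\frac{\lambda_k}2\|w-u_k\|^2\le\mathcal E_k(w). \tag{11}
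$$
Convexity and smoothness imply $\|\nabla\ell_z(w)-\nabla\ell_z(u_k)\|^2\le2R^2D_{k,z}(w)$ (Nesterov, 2004, Theorem 2.1.5). Therefore
$$
\mathbb E_z\|\nabla\ell_z(w)-\nabla\ell_z(u_k)\|^2\le2R^2\mathcal E_k(w). \tag{12}
$$

## B Proof of the main theorem

**Theorem 10.** *Assume (H), $n\ge16$ and $\lambda\ge2^{21}R^2/n$. Then for every $\theta\in\Theta$,*
$$
\mathbb E\,L(\theta_\tau)-L(\theta)\le\frac13\,\mathbb E\,\omega\Big(\frac{\ell_z(\theta'_\tau)-\ell_z(\theta_\tau)}2\Big)+\varepsilon_n(\theta),
$$
*where $z$ is a fresh observation and $\varepsilon_n$ is defined in (4).*

Theorem 1 follows by adding (5), which is the expectation of the inequality in Lemma 4.

In Sections B.1 and B.2 we fix a stage $k\ge1$ and write $m,u,\mathcal E,D_z$ for $m_k,u_k,\mathcal E_k,D_{k,z}$. Let $z_1,\dots,z_m$ be the observations that the first run uses to compute $\hat g$, and set
$$
\zeta=\frac1m\sum_{i=1}^m\nabla\ell_{z_i}(u)-\nabla L(u).
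$$

### B.1 Upper bound on the optimization error

We show that
$$
e_k\le\frac{A_k}{16}+2\,\mathbb E\,\zeta^\top(u-\theta_k). \tag{13}
$$
The argument follows the usual analysis of variance reduction (Xiao and Zhang, 2014; Frostig et al., 2015), except that the last term is kept as it is.

Write $v_t=\nabla L(w_{t-1})+\eta+\xi_t$, where $\eta=\hat g-\nabla L(\theta_{k-1})$. Given the past, $\xi_t$ is the centered version of $\nabla\ell_z(w_{t-1})-\nabla\ell_z(\theta_{k-1})$. By (12),
$$
\mathbb E\|\xi_t\|^2\le4R^2\big(\mathbb E\,\mathcal E(w_{t-1})+A_k\big). \tag{14}
$$

The point $w_t$ minimizes $v_t^\top w+\frac{\lambda_k}2\|w\|^2+\frac1{2\gamma}\|w-w_{t-1}\|^2$ over $\Theta$. This function is $1/\gamma$-strongly convex, so
$$
v_t^\top(w_t-u)+\frac{\lambda_k}2\big(\|w_t\|^2-\|u\|^2\big)\le\frac{\|w_{t-1}-u\|^2-\|w_t-u\|^2-\|w_t-w_{t-1}\|^2}{2\gamma}.
$$
Since $L$ is convex and $R^2$-smooth, and $R^2/2\le1/(4\gamma)$,
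$$
L(w_t)-L(u)\le\nabla L(w_{t-1})^\top(w_t-u)+\frac{\|w_t-w_{t-1}\|^2}{4\gamma}.
$$
We add these inequalities and use $\xi_t^\top(w_{t-1}-w_t)\le\gamma\|\xi_t\|^2+\|w_t-w_{t-1}\|^2/(4\gamma)$. This gives
$$
\mathcal E(w_t)\le\frac{\|w_{t-1}-u\|^2-\|w_t-u\|^2}{2\gamma}+\eta^\top(u-w_t)+\xi_t^\top(u-w_{t-1})+\gamma\|\xi_t\|^2 .
$$

Let $S=\frac1m\sum_{t=1}^m\mathbb E\,\mathcal E(w_t)$. By convexity $e_k\le S$. Also $\frac1m\sum_{t=1}^m\mathbb E\,\mathcal E(w_{t-1})\le S+A_k$. We average the last display over $t$ and take expectations. The term that is linear in $\xi_t$ vanishes, and (11) and (14) yield
$$
S\le\frac{A_k}{\gamma\lambda_km}+\mathbb E\,\eta^\top(u-\theta_k)+4\gamma R^2(S+2A_k). \tag{15}
$$

Given $\theta_{k-1}$, the vector $\eta-\zeta$ is a centered average of $m$ independent copies of $\nabla\ell_z(\theta_{k-1})-\nabla\ell_z(u)$. By (12), $\mathbb E\|\eta-\zeta\|^2\le2R^2A_k/m$. Young's inequality and (11) then give
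$$
\mathbb E\,(\eta-\zeta)^\top(u-\theta_k)\le\frac2{\lambda_k}\mathbb E\|\eta-\zeta\|^2+\frac{\lambda_k}8\mathbb E\|u-\theta_k\|^2\le\frac{4R^2A_k}{\lambda_km}+\frac S4 .
$$
Substituting in (15), and using (10) and $\gamma R^2=2^{-9}$, we obtain
$$
\Big(\frac34-2^{-7}\Big)S\le\big(2^{-8}+2^{-6}+2^{-15}\big)A_k+\mathbb E\,\zeta^\top(u-\theta_k).
$$
The left-hand side is at least $e_k/2$, and the coefficient of $A_k$ is at most $1/32$. This proves (13).

### B.2 Upper bound on the noise term

Let $\Delta=(\theta'_k-\theta_k)/2$. The vector $\zeta$ is centered, $u$ is deterministic, and $\theta'_k$ is independent of $\zeta$. So (8) holds, and (13) becomes
$$
e_k\le A_k/16+4\,\mathbb E\,\zeta^\top\Delta .
$$

We apply Lemma 5 with $g=\nabla\ell_z(u)$, $c=1/32$ and $\mu=\lambda_k/2$. Its condition is $m\mu\ge2^{16}R^2$, which holds by (10). The lemma bounds a supremum, so it applies to the random vector $\Delta$. Using $d_{\rm eff}(\lambda_k/2)\le2d_{\rm eff}(\lambda)$, we get
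$$
\mathbb E\,\zeta^\top\Delta\le\frac1{32}\,\mathbb E\Big[\omega\big(\nabla\ell_z(u)^\top\Delta\big)+\frac{\lambda_k}2\|\Delta\|^2\Big]+\frac{2^{11}d_{\rm eff}(\lambda)}m, \tag{16}
$$
where $z$ is a fresh observation.

By the definition of $D_z$,
$$
\nabla\ell_z(u)^\top\Delta=\frac{\ell_z(\theta'_k)-\ell_z(\theta_k)}2-\frac{D_z(\theta'_k)-D_z(\theta_k)}2 .
$$
As $\omega$ is $1$-Lipschitz and $D_z\ge0$,
$$
\omega\big(\nabla\ell_z(u)^\top\Delta\big)\le\omega\Big(\frac{\ell_z(\theta'_k)-\ell_z(\theta_k)}2\Big)+\frac{D_z(\theta_k)+D_z(\theta'_k)}2 .
$$
Moreover $\|\Delta\|^2\le\frac12(\|\theta_k-u\|^2+\|\theta'_k-u\|^2)$. By (11), applied to both runs, the expectation on the right of (16) is at most $W_k+e_k$. Hence
$$
e_k\le\frac{A_k}{16}+\frac{W_k+e_k}8+\frac{2^{13}d_{\rm eff}(\lambda)}{m_k}.
$$
Moving $e_k/8$ to the left and multiplying by $16/7$ gives
$$
2e_k\le\frac{A_k}4+\frac{W_k}3+\frac{2^{15}d_{\rm eff}(\lambda)}{m_k}. \tag{17}
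$$

### B.3 Conclusion of the proof

Fix $\theta\in\Theta$ and put $r_k=F_k(u_k)-L(\theta)$. Then $r_k\le\lambda_k\|\theta\|^2/2$. Since $F_k\le F_{k-1}$,
$$
A_k\le e_{k-1}+r_{k-1}-r_k .
$$
Define $X_k=\mathbb E\,L(\theta_k)-L(\theta)-W_k/3$. As $L\le F_k$, we have $X_k\le e_k+r_k-W_k/3$. By (17),
$$
\begin{aligned}
X_k&\le\frac{e_{k-1}}4-e_k+\frac{r_{k-1}+3r_k}4+\frac{2^{15}d_{\rm eff}(\lambda)}{2^k}\\
&\le\frac{e_{k-1}}4-e_k+\lambda_k\|\theta\|^2+\frac{2^{15}d_{\rm eff}(\lambda)}{2^k}.
\end{aligned}
$$
After multiplication by $4^k$, the first two terms telescope. Since $e_K\ge0$,
$$
\sum_{k=1}^K4^kX_k\le e_0+2\cdot4^K\lambda\|\theta\|^2+2^{K+16}d_{\rm eff}(\lambda).
$$
By convexity of $L$,
$$
e_0\le-\nabla L(0)^\top u_0-\frac{\lambda_0}2\|u_0\|^2\le\frac{R^2}{2\lambda_0}\le2^{-18}.
$$
We divide by $\sum_{k=1}^K4^k\ge4^K$ and use $2^K\ge n/16$. This gives $\sum_k\mathbb P(\tau=k)X_k\le\varepsilon_n(\theta)$, which is the statement of Theorem 10. ∎

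## C Lemmas

**Proof of Lemma 3.** We have $|\ell'''|\le\ell''$, so $\ell''(f+t)\ge\ell''(f)e^{-|t|}$. Integrating twice, with $t=a-f$,
$$
\ell(a,y)-\ell(f,y)-\ell'(f,y)\,t\ge\ell''(f)\int_0^{|t|}(1-e^{-s})\,ds .
$$
Since $1-e^{-s}\ge s/(1+s)$ for $s\ge0$, the integral is at least $\omega(t)$. ∎

**Proof of Lemma 4.** Let $s=(a'-a)/2$, so that $h=\omega(s)/3$. Let $g$ and $g^-$ be as in (7). The optimality condition of (3) is
$$
\frac{a+a'}2-f=h(g+g^-).
$$
Let $r=\ell(a,y)-\ell(f,y)-g(a-f)$, define $r'$ in the same way from $a'$, and put $\bar r=(r+r')/2$. Both $r$ and $r'$ are non-negative. By Lemma 3, and because $\omega$ is even and convex,
$$
\bar r\ge\ell''(f)\,\frac{\omega(f-a)+\omega(a'-f)}2\ge\ell''(f)\,\omega(s)=3h\,\ell''(f).
$$
Using (7), we deduce
$$
\frac{\ell(a,y)+\ell(a',y)}2-\ell(f,y)=hg(g+g^-)+\bar r=h|g|-2h\ell''(f)+\bar r\ge\frac{|g|\,\omega(s)+\bar r}3 .
$$
On the other hand, $\frac12(\ell(a',y)-\ell(a,y))=gs+\frac12(r'-r)$. Since $|g|\le1$, convexity gives $\omega(gs)\le|g|\omega(s)$. As $\omega$ is $1$-Lipschitz,
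$$
\omega\Big(\frac{\ell(a',y)-\ell(a,y)}2\Big)\le|g|\,\omega(s)+\bar r .
$$
The last two displays prove the lemma. ∎

The proof of Lemma 5 uses two classical facts.

*Contraction with an offset* (Meir and Zhang, 2003). Let $\epsilon_i$ be independent uniform signs and let $\varphi$ be $C$-Lipschitz. For real functions $q,t_1,\dots,t_m$ of $\Delta$,
$$
\mathbb E\sup_\Delta\Big\{q(\Delta)+\sum_i\epsilon_i\varphi(t_i(\Delta))\Big\}\le\mathbb E\sup_\Delta\Big\{q(\Delta)+C\sum_i\epsilon_it_i(\Delta)\Big\}.
$$

*Gaussian Poincaré inequality* (Boucheron et al., 2013, Chapter 3). If $N\sim\mathcal N(0,s^2I)$ and $V$ is a Lipschitz vector-valued map with Jacobian $\nabla V$, then
$$
\mathbb E\|V(N)-\mathbb EV(N)\|^2\le s^2\,\mathbb E\|\nabla V(N)\|_F^2 .
$$

**Proof of Lemma 5.** Denote the left-hand side of the lemma by $\Psi$. Set $\nu=m\mu$ and $s=4/c$, so that $\nu\ge4s^2R^2$.

*Step 1: reduction to Gaussian noise.* Let $\varphi(t)=t+\frac c2\omega(t)$. Let $g'_1,\dots,g'_m$ be an independent copy of the sample, and write $t_i=g_i^\top\Delta$ and $t'_i=g_i'^\top\Delta$. The expression inside the supremum defining $\Psi$, multiplied by $m$, is the expectation over the copy of
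$$
\sum_i\big(\varphi(t_i)-\varphi(t'_i)\big)-\frac c2\sum_i\big(\omega(t_i)+\omega(t'_i)\big)-c\nu\|\Delta\|^2 .
$$
By Jensen's inequality, moving this expectation outside the supremum gives an upper bound. The last two terms are unchanged when $g_i$ and $g'_i$ are exchanged, so we may insert independent signs in the first sum. Splitting the supremum into two parts with the same law gives
$$
m\Psi\le\mathbb E\sup_\Delta\Big\{2\sum_i\epsilon_i\varphi(t_i)-c\sum_i\omega(t_i)-c\nu\|\Delta\|^2\Big\}.
$$
The function $2\varphi$ is $3$-Lipschitz and $3\le4\sqrt{2/\pi}$. By contraction, we may replace $2\varphi(t_i)$ with $4\sqrt{2/\pi}\,t_i$. The conditional mean of a standard Gaussian variable given its sign $\epsilon_i$ is $\sqrt{2/\pi}\,\epsilon_i$. A second use of Jensen's inequality therefore yields
$$
m\Psi\le c\,\mathbb E\sup_\Delta\Big\{N^\top M\Delta-\sum_i\omega(t_i)-\nu\|\Delta\|^2\Big\}, \tag{18}
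$$
where $M$ is the matrix with rows $g_i^\top$, and $N\sim\mathcal N(0,s^2I_m)$ is independent of $M$.

*Step 2: a clipped dual vector.* Condition on $M$ and define
$$
Q=M(M^\top M+\nu I)^{-1}M^\top,\qquad\hat d=\operatorname{Tr}Q,\qquad p=QN .
$$
Let $\bar p$ be obtained by clipping each coordinate of $p$ to $[-1/2,1/2]$. For $|a|\le1/2$,
$$
\sup_t\{at-\omega(t)\}=-|a|-\log(1-|a|)\le a^2 .
$$
Hence $\bar p^\top M\Delta-\sum_i\omega(t_i)\le\|p\|^2$. The remaining part of the objective in (18) is $(N-\bar p)^\top M\Delta-\nu\|\Delta\|^2$, which is at most $\|M^\top(N-\bar p)\|^2/(4\nu)$. The supremum in (18) is thus bounded by
$$
\|p\|^2+\frac{\|M^\top(N-p)\|^2}{2\nu}+\frac{\|M^\top(p-\bar p)\|^2}{2\nu}. \tag{19}
$$

*Step 3: the three expectations.* As $0\preceq Q\preceq I$, we have $\mathbb E\|p\|^2=s^2\operatorname{Tr}Q^2\le s^2\hat d$.

Next, $M^\top(I-Q)=\nu(M^\top M+\nu I)^{-1}M^\top$. If $\sigma_j$ are the eigenvalues of $M^\top M$, this gives
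$$
\mathbb E\|M^\top(N-p)\|^2=s^2\nu^2\sum_j\frac{\sigma_j}{(\sigma_j+\nu)^2}\le s^2\nu\hat d .
$$

Finally, the map $V:N\mapsto M^\top(p-\bar p)$ is Lipschitz and odd, so $V(N)$ is centered. Its Jacobian is almost everywhere $M^\top JQ$, where $J$ is diagonal with $J_{ii}=\mathbf 1\{|p_i|>1/2\}$. Moreover,
$$
\|M^\top JQ\|_F^2\le\|M^\top J\|_F^2=\sum_iJ_{ii}\|g_i\|^2\le4R^2\|p\|^2 .
$$
The Poincaré inequality gives $\mathbb E\|V(N)\|^2\le4s^4R^2\hat d\le s^2\nu\hat d$.

The conditional expectation of (19) is therefore at most $2s^2\hat d$. The function $A\mapsto\operatorname{Tr}(A(A+\mu I)^{-1})$ is concave and increasing on positive semidefinite matrices, and $\hat d$ is its value at $M^\top M/m$. Hence $\mathbb E\hat d\le d_{\rm eff}(\mu)$. Returning to (18),
$$
m\Psi\le2cs^2d_{\rm eff}(\mu)=\frac{32\,d_{\rm eff}(\mu)}c . \qquad ∎
$$
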